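# Decentralized Flow and Volume Regulation in District Heating Systems Governed by the Three-Dimensional Navier–Stokes Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability guarantees for district heating hydraulics rest on a postulated friction law, although the flow is usually turbulent. We solve the flow and storage volume regulation problem without such a law. The water obeys the three-dimensional incompressible Navier–Stokes equations in any closed network with smooth rigid walls, with any viscosity field between two positive bounds. Pumps are ideal, unsaturated pressure sources with independent flows. Tanks are perfectly stratified, and their volume balances have the usual cascade structure. One decentralized controller, which knows neither the pipe geometry nor the viscosity, regulates flows and volumes to any prescribed positive tolerance. It respects the tank capacities and keeps the kinetic energy and pump pressures bounded. This holds at every Reynolds number, for every initial velocity of finite energy, and along every Leray–Hopf solution. With zero tolerance the convergence is exact and exponential and, if the viscosity is constant, the pump pressures remain bounded in mean square. We also prove that the standard proportional-integral flow controller, with arbitrary positive gains, keeps energy and pump pressures bounded and achieves the desired mean flows.

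## I. Introduction

A district heating (DH) system circulates water between producers, storage tanks and consumers. Its pumps must deliver the requested flows and maintain the requested volumes of hot water, preferably from local measurements alone. The main uncertainty in this task is friction.

Decentralized pressure control of single-producer systems was developed in [3], [4]. Machado, Cucuzzella, Pronk and Scherpen [1], using the model of [2], treated several producers with storage. They combined proportional-integral (PI) flow control with adaptive volume control and proved local asymptotic stability for quadratic friction with unknown constant coefficients. Pump dynamics, valves and more general topologies are covered in [7], while [5], [6] regulate volumes by treating flows as inputs. Whenever these works model friction, the pressure loss is a monotone function of the instantaneous flow. This is an empirical description of averaged, fully developed pipe flow. As noted in [1], its coefficients depend on roughness, temperature and Reynolds number. It is therefore natural to ask whether decentralized regulation can be guaranteed for the equations of the fluid itself.

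To our knowledge, the literature on fluids does not answer this question. Feedback results such as [8], [9] require a small Reynolds number or are local. Recent global controllability results [10], [11] concern the existence of steering inputs. Problems with prescribed flows or pressure drops are studied, without feedback, in [12], [13]. Funnel and prescribed performance controllers [14]–[16] need no model and have been applied to nonlinear parabolic equations [17]. However, the standard funnel theorem requires well-posed internal dynamics that exert a bounded force on the output. Neither property is available for weak solutions of the three-dimensional Navier–Stokes equations.

In this paper we keep the ideal pumps and stratified tanks of [1], and replace the friction law by the Navier–Stokes equations in an arbitrary smooth bounded domain. The contributions are the following.

- **Global regulation (Theorem 1).** A decentralized controller regulates flows and volumes to any tolerance, including zero, within the tank capacities and with bounded kinetic energy. The pump pressures are bounded for positive tolerances. For constant viscosity their eventual mean square is bounded uniformly in the tolerance, down to zero. Loops without pumps, hydraulically coupled producers and pumped standalone tanks are allowed.
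- **An exact lumped model (Proposition 1).** For constant viscosity, every Leray–Hopf solution satisfies $J\dot q=f+u$, where $J$ is constant and the friction $f$ is locally square integrable for positive times. Standard maximal regularity estimates [24] for such solutions reach only time exponents below 2.
- **PI control (Proposition 2).** The PI flow controller of [1] keeps energy and pump pressures bounded and achieves exact mean flows, for all positive gains and at every Reynolds number.

Several tools are borrowed. The controller is of funnel type [14]–[16], and its outer loop is modeled on the change of variables in [1]. Lemma 2 adapts Hopf's cutoff [18] and the flux carriers of [19]. Proposition 1 builds on the Stokes estimates of Abe, Giga and Hieber [21], [22]. Proposition 3 uses the classical $L^2$ argument for gradient flows [23].

**Notation:** $|\cdot|$ is the Euclidean norm. The norm and inner product of $L^2(\Omega)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $d(y)$ is the distance from $y\in\Omega$ to $\partial\Omega$. The smooth, compactly supported, divergence-free fields form the space $\mathcal D$, whose closures in $L^2$ and $H^1_0$ are $H$ and $W$. We use Hardy's inequality $\|v/d\|\le C\|\nabla v\|$ on $W$, which implies $\|v\|\le C\|\nabla v\|$. The positive constants $c,C$ may change from line to line.

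## II. Background and problem formulation

### A. System model

*1) Flows and pumps.* The water has unit density and fills a bounded connected open set $\Omega\subset\mathbb R^3$ with $C^\infty$ boundary. This set contains all pipes, junctions, fixed valves, heat exchangers and tanks. Its topology is arbitrary.

There are $m$ pumps. Pump $i$ is located at an oriented pipe cross-section $\Sigma_i$, and $q_i$ is the flow of the velocity field $v$ through $\Sigma_i$. This flow has the classical representation [20, Appendix I]

$$q_i=\langle v,h_i\rangle,\qquad h_i\in H\cap C^\infty(\overline\Omega),\qquad \operatorname{curl}h_i=0. \tag{1}$$

To obtain $h_i$, take a smooth function that rises from 0 to 1 across a collar of $\Sigma_i$ and is constant near both ends. Extend its gradient by zero and project it onto $H$. The projection only subtracts a smooth gradient. We write $q=Qv$, and (1) is the only property of the cross-sections that we use.

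Pump $i$ imposes a pressure jump $u_i\in\mathbb R$ across $\Sigma_i$. Its power is $u_iq_i$, so it acts on divergence-free fields as the force $u_ih_i$.

*2) Dynamics of the water.* With $\nabla^{\rm s}$ the symmetric gradient,

$$\begin{aligned}&\partial_tv+(v\cdot\nabla)v-\operatorname{div}(2\nu\nabla^{\rm s}v)+\nabla p=b+\textstyle\sum_iu_ih_i,\\ &\operatorname{div}v=0,\qquad v|_{\partial\Omega}=0.\end{aligned}\tag{2}$$

The force $b$ accounts for buoyancy, booster pumps and other disturbances.

*3) Dynamics of the tanks.* As in [1], we split $q=(q_{\rm ch},q_{\rm pr})$. The flows $q_{\rm ch}$ have their own setpoints, and $q_{{\rm pr},i}$ charges tank $i$. The hot volumes $V_i\in(0,V_i^{\max})$ satisfy

$$\dot V=q_{\rm pr}-Bq,\tag{3}$$

where $B$ is constant and $(Bq)_i$ is the locally measured outflow of tank $i$.

**Assumption 1.**

(a) The fields $h_1,\dots,h_m$ are linearly independent.

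(b) The functions $\nu(y,t)$ and $b(y,t)$ are measurable, $0<\nu_-\le\nu\le\nu_+$, and $b$ is bounded.

(c) The outflow $(Bq)_i$ involves only $q_{\rm ch}$ and $q_{{\rm pr},1},\dots,q_{{\rm pr},i-1}$.

Assumption 1 is in force throughout. We call $\Omega$, $h_i$, $\nu_\pm$ and $\sup|b|$ the *plant data*. None of them is known to the controllers.

**Remark 1.** Condition (a) says that mass conservation imposes no relation among the pump flows. It holds for pumps on chords of the network graph, as in [1], but a pump on every chord is not required. In [1] the outflows involve only $q_{\rm ch}$, so (c) holds. Pumped standalone tanks can be added by numbering them first. Condition (b) allows viscosity and buoyancy to follow an arbitrary temperature field within the stated bounds.

*4) Solutions.* Put $\mathcal S_t(v,\phi)=\int_\Omega2\nu\,\nabla^{\rm s}v:\nabla^{\rm s}\phi$. By Korn's identity on $W$,

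$$\mathcal S_t(v,v)\ge\nu_-\|\nabla v\|^2,\qquad |\mathcal S_t(v,\phi)|\le\nu_+\|\nabla v\|\|\nabla\phi\|.$$

For $g\in L^1_{\rm loc}([0,T))$, we write $\dot L\preceq g$ if $L(t)\le L(s)+\int_s^tg$ for all $t\ge s$, whenever $s$ belongs to a set of full measure containing 0. We call such $s$ good times. One may add a locally absolutely continuous function to $L$ and its derivative to $g$. Moreover,

$$\dot L\preceq g,\quad g\le0\text{ a.e. on }\{L>K\}\quad\Longrightarrow\quad L\le\max\{K,L(0)\}.\tag{4}$$

Indeed, let $t_0$ be the supremum of the good times $s\le t$ with $L(s)\le\max\{K,L(0)\}$. Then $g\le0$ a.e. on $(t_0,t)$, and it suffices to let such times $s$ tend to $t_0$.

Given a continuous input $u$, a *Leray–Hopf solution* on $[0,T)$ is a weakly continuous function $v:[0,T)\to H$, belonging to $L^2_{\rm loc}([0,T);W)$, such that

$$\tfrac{d}{dt}\langle v,\phi\rangle=-\mathcal S_t(v,\phi)-\langle(v\cdot\nabla)v,\phi\rangle+\langle b,\phi\rangle+u^\top Q\phi\tag{5}$$

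in the sense of distributions for every $\phi\in W$, and

$$\tfrac{d}{dt}\tfrac12\|v\|^2\preceq-\mathcal S_t(v,v)+\langle b,v\rangle+u^\top q.\tag{6}$$

The flows $q$ are then continuous. We assume neither uniqueness nor smoothness of solutions.

### B. Problem formulation

Given setpoints $q_{\rm ch}^\star$ and $V_i^\star\in(0,V_i^{\max})$, the objective of [1] is

$$\lim_{t\to\infty}q_{\rm ch}=q_{\rm ch}^\star,\qquad\lim_{t\to\infty}V=V^\star.\tag{7}$$

We seek to achieve (7), exactly or to a prescribed tolerance, from every initial state and without exhausting or overfilling a tank. The kinetic energy and the control effort should remain bounded. The pump for $q_{{\rm ch},i}$ measures only this flow. The pump of tank $i$ measures only $q_{{\rm pr},i}$, $V_i$ and $(Bq)_i$.

All feedback laws below have the form

$$u=\alpha(q,\xi),\qquad\dot\xi=\beta(q,\xi),\tag{8}$$

where $\xi$ collects the finite-dimensional states and $\alpha,\beta$ are smooth on an open set $\mathcal O$. A *closed-loop solution* is a Leray–Hopf solution together with a function $\xi$ such that $(q,\xi)\in\mathcal O$ and (8) holds.

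**Lemma 1.** For every $v(0)\in H$ with $(q(0),\xi(0))\in\mathcal O$, a closed-loop solution exists on some interval $[0,T)$. Suppose that, along every solution with $T<\infty$, the pair $(q,\xi)$ stays in a compact subset of $\mathcal O$. Then every solution extends to $[0,\infty)$.

*Proof.* Multiply $\alpha$ and $\beta$ by a cutoff that is compactly supported in $\mathcal O$ and equals 1 near the initial point. Then $u$ and $\dot\xi$ are bounded a priori. On $[0,1]$, the Galerkin approximations are therefore bounded in $L^\infty(H)\cap L^2(W)$, with derivatives bounded in $L^{4/3}(W')$ [20, Chapter III]. A subsequence converges strongly in $L^2(H)$, and weakly in $H$ uniformly in time. Hence $q$ converges uniformly. By the Arzelà–Ascoli theorem, so do $\xi$ and $u$ along a further subsequence. The usual passage to the limit gives (5) and (8), and lower semicontinuity gives (6). By continuity, the cutoff is inactive for a short time.

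Now let $T<\infty$ and let $(q,\xi)$ stay in a compact subset of $\mathcal O$. Then $u$ is bounded, so (5) and (6) give a weak limit $v(T)$, and $(q,\xi)$ has a limit in $\mathcal O$. Inequality (6) holds up to $T$ by lower semicontinuity. Restarting at $T$ extends the solution. Maximal extensions, which exist by Zorn's lemma, are thus global. ∎

## III. Two properties of the hydraulic dynamics

The analysis in [1] relies on shifted passivity and on an ordinary differential equation for the flows. In this section we derive a substitute for each from (2).

### A. Shifted passivity up to a constant

**Lemma 2.** For every $\varepsilon>0$ there are $a_1,\dots,a_m\in\mathcal D$ with $\langle a_j,h_i\rangle=\delta_{ij}$ and $|a_j|\le\varepsilon/d$.

*Proof.* By Assumption 1(a) and the density of $\mathcal D$ in $H$, the map $Q:\mathcal D\to\mathbb R^m$ is onto. Choose $\hat a_j\in\mathcal D$ with $\langle\hat a_j,h_i\rangle=\delta_{ij}$. The Biot–Savart formula gives $\Psi_j\in C^\infty(\mathbb R^3)$ with $\operatorname{curl}\Psi_j=\hat a_j$.

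Take $d_0>0$ so small that, on $\{d\le d_0\}$, the function $d$ is smooth and all $\hat a_j$ vanish. Since $\int_0^{d_0}ds/s=\infty$, for every $\varepsilon'>0$ there is a smooth $\chi$ that equals 1 near 0, vanishes on $[d_0,\infty)$, and satisfies $|\chi'(s)|\le\varepsilon'/s$. Define

$$a_j=\operatorname{curl}\big(\chi(d)\Psi_j\big)=\chi'(d)\,\nabla d\times\Psi_j.$$

Then $a_j\in\mathcal D$, and $|a_j|\le\varepsilon/d$ for small $\varepsilon'$. The difference $\hat a_j-a_j$ is the curl of the compactly supported field $(1-\chi(d))\Psi_j$. It is orthogonal to each $h_i$ because $\operatorname{curl}h_i=0$. ∎

**Lemma 3.** For every $R>0$ there are fields $a_j$ as in Lemma 2 and a constant $C_R$, depending only on $R$ and the plant data, with the following property. Let $r$ be a $C^1$ reference with $|r|,|\dot r|\le R$. Put

$$a=\textstyle\sum_jr_ja_j,\qquad e=q-r,\qquad E=\tfrac12\|v-a\|^2.$$

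Then every Leray–Hopf solution satisfies

$$\dot E\preceq-\tfrac{\nu_-}{2}\|\nabla v\|^2+u^\top e+C_R.\tag{9}$$

*Proof.* Expand $E=\frac12\|v\|^2-\langle v,a\rangle+\frac12\|a\|^2$. Since $Qa=r$, equations (5) and (6) give

$$\dot E\preceq-\mathcal S_t(v,v)+\mathcal S_t(v,a)+\langle(v\cdot\nabla)v,a\rangle+\langle b-\dot a,v-a\rangle+u^\top e.$$

By Hardy's inequality, we can fix $\varepsilon$ in Lemma 2 so that

$$|\langle(v\cdot\nabla)v,a\rangle|\le\sqrt m\,R\varepsilon\,\|v/d\|\|\nabla v\|\le\tfrac{\nu_-}4\|\nabla v\|^2.$$

The terms $\mathcal S_t(v,a)$ and $\langle b-\dot a,v-a\rangle$ together are at most $C(1+\|\nabla v\|)\le\frac{\nu_-}4\|\nabla v\|^2+C_R$. ∎

### B. An exact reduced-order model

We cannot take $\phi=h_i$ in (5), because $h_i$ does not vanish at the wall. This is where wall friction enters. We instead smooth $h_i$ with the Stokes operator $A$, and set

$$k_i(t)=e^{-tA}h_i.$$

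For $t>0$ this field is smooth on $\overline\Omega$, belongs to $W$, and solves $\partial_tk_i-\Delta k_i+\nabla\pi_i=0$.

We use the following results of [21], [22]; see in particular Theorem 1.3, estimates (1.4) and (1.5), and Remarks 1.4 in [22]. On a smooth bounded domain, the Stokes semigroup is analytic on the bounded solenoidal fields. For data in $H\cap L^\infty$ and on every bounded time interval,

$$\|k_i\|_\infty+t^{1/2}\|\nabla k_i\|_\infty+t\|\partial_tk_i\|_\infty\le C,\qquad\|d\,\nabla\pi_i\|_\infty\le C\|\nabla k_i\|_\infty.\tag{10}$$

**Lemma 4.** For $0<t\le\max\{1,\nu_+\}$,

$$|\partial_tk_i(y,t)|\le Ct^{-3/4}d(y)^{-1/2},\qquad\|k_i(t)-h_i\|\le Ct^{1/4}.\tag{11}$$

*Proof.* We show that

$$|\partial_tk_i|\le Ct^{-1/2}\big(t^{1/2}+d\big)^{-1}.\tag{12}$$

Where $d\le t^{1/2}$, this follows from (10). Elsewhere, write $\partial_tk_i=-\operatorname{curl}\omega-\nabla\pi_i$ with $\omega=\operatorname{curl}k_i$. By (10), $|\nabla\pi_i|\le Ct^{-1/2}/d$.

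The field $\omega$ solves the heat equation and satisfies $|\omega|\le Ct^{-1/2}$. As $t\downarrow0$, it tends to $\operatorname{curl}h_i=0$ in $H^{-1}$. Its extension by zero to negative times is therefore a locally integrable distributional solution of the heat equation, and hence smooth. The interior gradient estimate [25, Section 2.3], on the backward parabolic cylinder of radius $d(y)/2$, gives

$$|\nabla\omega(y,t)|\le Cd^{-6}\cdot d^3\int_0^ts^{-1/2}ds\le Ct^{1/2}d^{-3}\le Ct^{-1/2}/d.$$

This proves (12), and the first bound in (11) follows from $t^{1/2}+d\ge2t^{1/4}d^{1/2}$.

The set $\{d<s\}$ has measure at most $Cs$, so $\int_\Omega(t^{1/2}+d)^{-2}\le Ct^{-1/2}$. Thus (12) gives $\|\partial_tk_i\|\le Ct^{-3/4}$, and integration in time yields the second bound. ∎

Let $G_{ij}=\langle h_i,h_j\rangle$ and $J=G^{-1}$, and let $\mu>0$ be the least eigenvalue of $G$. The least kinetic energy of a field in $H$ with flows $q$ is $\frac12q^\top Jq$, so $J$ is the inertance matrix of the network.

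**Proposition 1.** Let $\nu$ be constant. For every Leray–Hopf solution on $[0,T)$ we have $q\in H^1_{\rm loc}(0,T)$, so that

$$J\dot q=f+u\tag{13}$$

defines a friction term $f\in L^2_{\rm loc}(0,T)$. More precisely, let $I=(t_0,t_1)$ satisfy $t_1<T$, $|I|\le1$ and $v(t_0)\in W$. If $\sup_I\|v\|\le K$ and $\int_I\|\nabla v\|^2\le K^2$, then

$$\|f\|_{L^2(I)}\le C\big(1+K^2+\|\nabla v(t_0)\|+|I|^{1/4}\|u\|_{L^2(I)}\big),\tag{14}$$

where $C$ depends only on the plant data.

*Proof.* Fix $i$, and put $k(\tau)=k_i(\nu\tau)$ and $F=b+\sum_ju_jh_j-(v\cdot\nabla)v$. Define

$$\gamma(s)=\int_\Omega|F(y,s)|\,d(y)^{-1/2}\,dy.$$

The function $d^{-1/2}$ is integrable, and $\|vd^{-1/2}\|^2\le\|v\|\|v/d\|$. Hardy's inequality gives $\gamma\le C(1+|u|+\|v\|^{1/2}\|\nabla v\|^{3/2})$. By Hölder's inequality,

$$\|\gamma\|_{L^{4/3}(I)}\le C\big(1+K^2+|I|^{1/4}\|u\|_{L^2(I)}\big).\tag{15}$$

Equation (5) implies $\partial_tv\in L^{4/3}(I;W')$, so we may test it with $s\mapsto k(t-s)$ on $[t_0,t-\epsilon]$. The viscous term cancels the time derivative of the test function. Letting $\epsilon\downarrow0$ gives

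$$q_i(t)=\langle v(t_0),k(t-t_0)\rangle+\int_{t_0}^t\langle F(s),k(t-s)\rangle\,ds.$$

Substitute $k(t-s)=h_i+\int_s^t\dot k(\sigma-s)\,d\sigma$. By (11),

$$|\langle F(s),\dot k(\sigma-s)\rangle|\le C(\sigma-s)^{-3/4}\gamma(s).$$

Fubini's theorem then shows that $q_i$ is absolutely continuous on $\overline I$, with

$$\dot q_i(t)=\langle F(t),h_i\rangle+\langle v(t_0),\dot k(t-t_0)\rangle+\int_{t_0}^t\langle F(s),\dot k(t-s)\rangle\,ds.$$

We estimate the three terms in turn.

The first differs from $(Gu)_i$ by at most $C(1+K^2)$, since integration by parts gives $|\langle(v\cdot\nabla)v,h_i\rangle|\le\|\nabla h_i\|_\infty\|v\|^2$.

The second equals $-\nu\langle\nabla v(t_0),\nabla k(t-t_0)\rangle$. Its $L^2(I)$ norm is at most $C\|\nabla v(t_0)\|$, because $2\nu\int_0^\infty\|\nabla k\|^2=\|h_i\|^2$.

The third is bounded by $C\int_{t_0}^t(t-s)^{-3/4}\gamma(s)\,ds$. By the Hardy–Littlewood–Sobolev inequality [26, Chapter V], convolution with $|t|^{-3/4}$ maps $L^{4/3}(\mathbb R)$ boundedly into $L^2(\mathbb R)$, so (15) bounds this term.

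Since $f=J(\dot q-Gu)$, we obtain (14). The first assertion follows because $v(t_0)\in W$ for almost every $t_0$. ∎

## IV. Flow and volume regulation controller

We first determine what the PI controller of [1] guarantees for (2). We then construct a flow controller with prescribed accuracy and add a volume loop to it. The tanks play no role in the next two propositions.

**Proposition 2.** Let $q^\star\in\mathbb R^m$, and let $M,N$ be positive definite diagonal matrices. Consider (2) with

$$\dot x=-M(q-q^\star),\qquad u=-N(q-q^\star)+x.$$

Closed-loop solutions exist for every initial state. Each extends to $[0,\infty)$, with $\|v\|$, $|x|$ and $|u|$ bounded. Moreover, $e=q-q^\star$ satisfies

$$\sup_{t\ge0}\Big|\int_0^te\Big|<\infty,\qquad\limsup_{t\to\infty}\frac1t\int_0^te^\top Ne\le C,\tag{16}$$

where $C$ depends only on the plant data and $q^\star$.

*Proof.* Apply Lemma 3 with $r=q^\star$. The function $L_0=E+\frac12x^\top M^{-1}x$ satisfies

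$$\dot L_0\preceq-\tfrac{\nu_-}2\|\nabla v\|^2-e^\top Ne+C_R.\tag{17}$$

To obtain dissipation in $x$, put $z_i=\langle v,a_i\rangle$. By (5), $\dot z_i=u_i+F_i$ with $|F_i|\le C(1+\|\nabla v\|^2)$. Let $\sigma(s)=\sqrt{1+s^2}$ and

$$L_1=\sum_i\Big(\frac{N_i}{M_i}\sigma(x_i)-\sigma'(x_i)z_i\Big).$$

We have $|\sigma'|\le1$, $0<\sigma''\le1$ and $s\sigma'(s)\ge|s|-1$. The terms containing $N_i$ cancel on differentiation, so

$$\dot L_1=\sum_i\big(M_i\sigma''(x_i)e_iz_i-\sigma'(x_i)(x_i+F_i)\big)\le-|x|+C(1+\|\nabla v\|^2).$$

For small $\kappa>0$, the function $L=L_0+\kappa L_1$ therefore satisfies

$$\dot L\preceq-\tfrac{\nu_-}4\|\nabla v\|^2-\kappa|x|+C.$$

Also, $c(\|v\|^2+|x|^2)-C\le L\le C(1+\|v\|^2+|x|^2)$. The right-hand side above is thus negative when $L$ is large, and (4) bounds $\|v\|$ and $|x|$. Lemma 1 gives existence and continuation.

The first claim in (16) follows from $\int_0^te=M^{-1}(x(0)-x(t))$, and the second from (17). ∎

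Thus the mean flows converge to their setpoints at rate $1/t$, although fluctuations may persist. To control the instantaneous error $e=q-r$, we choose envelopes $\rho_i(t)>0$ and gains $N_i>0$, and set

$$u_i=-N_i\frac{s_i}{(1-s_i^2)^6},\qquad s_i=\frac{e_i}{\rho_i}.\tag{18}$$

This law is defined for $|s_i|<1$. We must show that the fluid cannot drive $s_i$ to $\pm1$, and that the effort stays bounded.

**Proposition 3.** Let $r$ and $\rho$ be $C^1$ on $[0,T)$, where $T\le\infty$ and $\rho_i>0$. Let $v$ be a Leray–Hopf solution on $[0,T)$ with $|s_i|<1$ and input (18). Suppose that $|r|$, $|\dot r|$, $|\rho|$, $|\dot\rho|$ and $\|v(0)\|$ are at most $R$. Then the following hold, with $C$ depending only on $R$, the gains and the plant data.

(a) We have $\|v\|\le C$, and $\int_I\|\nabla v\|^2\le C$ on every interval $I\subset[0,T)$ of length at most 1.

(b) If $\inf_{i,t}\rho_i(t)>0$, then $\sup_{i,t}|s_i(t)|<1$, and hence $u$ is bounded.

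(c) If $\nu$ is constant and $T=\infty$, then

$$\limsup_{t\to\infty}\int_t^{t+1}|u|^2\le C.\tag{19}$$

If in addition $\dot r\to0$ and $\dot\rho\to0$, then the friction in (13) satisfies

$$\limsup_{t\to\infty}\frac1t\int_1^t\big(u^\top Gu-f^\top Gf\big)\le0.\tag{20}$$

*Proof.* (a) Since $u^\top e\le0$, the right-hand side of (9) is negative when $E$ is large. Hence (4) bounds $E$. Integrating (9) from good times, which are dense, bounds $\int_I\|\nabla v\|^2$.

For the remaining parts, define

$$\Phi(s)=\tfrac1{10}\big((1-s^2)^{-5}-1\big),\qquad P(e,t)=\sum_iN_i\rho_i\Phi(e_i/\rho_i).$$

Then (18) reads $u=-\nabla_eP$. Convexity gives $0\le\Phi(s)\le s\Phi'(s)\le|\Phi'(s)|$, so

$$0\le P\le|\rho|\,|\nabla_eP|,\qquad|\partial_tP|\le|\dot\rho|\,|\nabla_eP|.\tag{21}$$

(b) In this part, constants may also depend on $\inf\rho_i$. For variable viscosity we have no derivative of $q$. We therefore evaluate $P$ at a smoothed flow, with a smoothing scale tied to the distance from the barrier.

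Fix $t_1<T$ and let

$$\delta=\min_{i,\ t\le t_1}\big(1-s_i(t)^2\big)>0.$$

We will bound $\delta$ from below independently of $t_1$. For a small $\theta\in(0,1)$, chosen below independently of $t_1$ and $\delta$, put

$$\tau=(\theta\delta)^4,\qquad\tilde q_i(t)=\langle v(t),k_i(\tau)\rangle.$$

Take $\phi=k_i(\tau)$ in (5). By (10), (11) and part (a),

$$\begin{aligned}&\dot{\tilde q}=\tilde Gu+\tilde F,\qquad|\tilde F|\le C(\theta\delta)^{-2}(1+\|\nabla v\|),\\&|\tilde q-q|\le C\theta\delta,\qquad|\tilde G-G|\le C\theta,\end{aligned}\tag{22}$$

where $\tilde G_{ij}=\langle k_i(\tau),h_j\rangle$.

Set $\tilde s_i=(\tilde q_i-r_i)/\rho_i$. On $[0,t_1]$ we have $|\tilde s_i-s_i|\le C\theta(1-s_i^2)$. For small $\theta$, every $s$ between $s_i$ and $\tilde s_i$ therefore satisfies

$$\tfrac12(1-s_i^2)\le1-s^2\le\tfrac32(1-s_i^2).\tag{23}$$

In particular, $\tilde P(t)=P(\tilde q-r,t)$ and $\tilde u=-\nabla_eP(\tilde q-r,t)$ are well defined. Since $\Phi''(s)\le12(1-s^2)^{-7}$,

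$$|\Phi'(\tilde s_i)-\Phi'(s_i)|\le C\theta(1-s_i^2)^{-6}\le C\theta\big(1+|\Phi'(s_i)|\big).$$

Thus $|\tilde u-u|\le C\theta(1+|u|)$. Together with (22), this allows us to fix $\theta$ so small that

$$|\tilde Gu-G\tilde u|\le\tfrac\mu4(1+|\tilde u|).$$

The function $\tilde P$ is absolutely continuous. By (21), (22) and Young's inequality,

$$\begin{aligned}\dot{\tilde P}&=-\tilde u^\top(\tilde Gu+\tilde F-\dot r)+\partial_tP\\&\le-\tfrac\mu2|\tilde u|^2+C(1+|\tilde F|^2)\\&\le-\tilde P+C\delta^{-4}(1+\|\nabla v\|^2).\end{aligned}$$

Part (a) now gives $\tilde P\le\tilde P(0)+C\delta^{-4}$ on $[0,t_1]$.

Let $\delta_0=\min_i(1-s_i(0)^2)$. By (23), $\tilde P(0)\le C\delta_0^{-5}$. At a time when the minimum $\delta$ is attained, (23) also gives $\tilde P\ge c\delta^{-5}-C$. Consequently,

$$\delta^{-5}\le C\big(\delta_0^{-5}+\delta^{-4}\big).$$

This bounds $\delta$ from below independently of $t_1$.

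(c) No lower bound on $\rho_i$ is used here. By Proposition 1, $P(e(t),t)$ is locally absolutely continuous for $t>0$, and

$$\tfrac d{dt}P=-u^\top G(u+f)+u^\top\dot r+\partial_tP\le-\tfrac\mu2|u|^2+C(1+|f|^2).\tag{24}$$

Let $I=(t_0,t_1)$ with $t_0>0$, $v(t_0)\in W$ and $|I|\le2\ell\le1$. Integrating (24) and using (14), (21) and part (a), we obtain

$$\int_I|u|^2\le C\big(1+|u(t_0)|+\|\nabla v(t_0)\|^2\big)+C\ell^{1/2}\int_I|u|^2.$$

Fix $\ell$ so small that the last term can be absorbed on the left. Put $U_n=\int_{n\ell}^{(n+1)\ell}|u|^2$, which is finite because $u$ is continuous. Take $t_1=(n+1)\ell$ and average over $t_0\in((n-1)\ell,n\ell)$. Using (a) again,

$$U_n\le C\big(1+U_{n-1}^{1/2}\big)\le\tfrac12U_{n-1}+C.$$

Hence $\limsup_nU_n\le C$, which proves (19).

Finally, the identity in (24) and the bounds (21) give

$$\tfrac12\int_1^t\big(u^\top Gu-f^\top Gf\big)\le P(e(1),1)+\int_1^t\big(|\dot r|+|\dot\rho|\big)|u|.$$

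If $\dot r,\dot\rho\to0$, the right-hand side is $o(t)$ by (19). This proves (20). ∎

We now close the volume loop. For tank $i$, define

$$\psi_i(V_i)=\frac{V_i-V_i^\star}{V_i(V_i^{\max}-V_i)}.$$

Its derivative has the positive numerator $(V_i-V_i^\star)^2+V_i^\star(V_i^{\max}-V_i^\star)$. So $\psi_i$ increases from $-\infty$ to $+\infty$ on $(0,V_i^{\max})$, and

$$|V_i-V_i^\star|\le\tfrac14(V_i^{\max})^2\,|\psi_i(V_i)|.\tag{25}$$

The complete controller consists of (18) and

$$\begin{aligned}r_{\rm ch}&=q_{\rm ch}^\star,\\ r_{{\rm pr},i}&=x_{{\rm a},i}-N_{{\rm sh},i}\,\psi_i(V_i),\\ \dot x_{{\rm a},i}&=-M_{{\rm a},i}\big(x_{{\rm a},i}-(Bq)_i\big),\\ \dot\rho_j&=-\lambda_j(\rho_j-\rho_j^\infty).\end{aligned}\tag{26}$$

The gains $N_j$, $N_{{\rm sh},i}$, $M_{{\rm a},i}$ and $\lambda_j$ are arbitrary positive numbers. Each pump chooses $\rho_j(0)>|e_j(0)|$ from its own initial measurements, and a tolerance $\rho_j^\infty\in[0,\rho_j(0)]$. The scheme is fully decentralized.

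By Assumption 1(c), the equations $\bar q_{\rm ch}=q_{\rm ch}^\star$ and $\bar q_{\rm pr}=B\bar q$ define a unique flow vector $\bar q$.

**Theorem 1.** Let Assumption 1 hold, and consider (2), (3) in closed loop with (18), (26). Take any $v(0)\in H$, any $V_i(0)\in(0,V_i^{\max})$ and any $x_{\rm a}(0)$, with $\rho(0)$ chosen as above. Then a closed-loop solution exists, and every solution extends to $[0,\infty)$. Every global solution has the following properties.

(i) Each $V_i$ stays in a compact subset of $(0,V_i^{\max})$, and $\|v\|$ is bounded. These bounds do not depend on $\rho^\infty$.

(ii) There is a constant $C_0$, depending only on $B$, $N_{\rm sh}$ and $V^{\max}$, such that

$$\limsup_{t\to\infty}\big(|q-\bar q|+|V-V^\star|\big)\le C_0|\rho^\infty|.$$

If $\rho^\infty=0$, then (7) holds and the convergence is exponential.

(iii) If all $\rho_j^\infty$ are positive, then $u$ is bounded.

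(iv) If $\nu$ is constant, then (19) holds with a constant independent of $\rho^\infty$, including $\rho^\infty=0$. For constant $\nu$ and $\rho^\infty=0$, inequality (20) holds as well.

*Proof.* Consider a solution on $[0,T)$. By definition, $|e_j|<\rho_j\le\rho_j(0)$, so $q_{\rm ch}$ is bounded. Equations (3) and (26) give

$$\dot V_i=-N_{{\rm sh},i}\psi_i(V_i)+\zeta_i,\qquad\zeta_i=e_{{\rm pr},i}+x_{{\rm a},i}-(Bq)_i.\tag{27}$$

We first bound the references by induction on $i$. Suppose that the preceding charging flows are bounded. By Assumption 1(c), so is $(Bq)_i$, and hence so are $x_{{\rm a},i}$, $\dot x_{{\rm a},i}$ and $\zeta_i$. Whenever $N_{{\rm sh},i}|\psi_i|>|\zeta_i|$, the volume $V_i$ moves towards $V_i^\star$. Therefore

$$N_{{\rm sh},i}|\psi_i(V_i(t))|\le\max\big\{N_{{\rm sh},i}|\psi_i(V_i(0))|,\ \sup|\zeta_i|\big\}.$$

This confines $V_i$ to a compact subinterval. It also bounds $r_{{\rm pr},i}$, $q_{{\rm pr},i}$, $\dot V_i$ and $\dot r_{{\rm pr},i}$, which completes the induction.

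Thus Proposition 3 applies, with a number $R$ that depends on neither $T$ nor $\rho^\infty$. If $T<\infty$, then $\rho_j\ge\rho_j(0)e^{-\lambda_jT}$, and Proposition 3(b) keeps every $|s_j|$ away from 1. The flows and the finite-dimensional states therefore stay in a compact subset of

$$\mathcal O=\{|e_j|<\rho_j,\ 0<V_i<V_i^{\max}\text{ for all }i,j\}.$$

Lemma 1 gives existence and continuation. Claims (i) and (iii) follow from the bounds above and Proposition 3(a), (b).

For (ii), we have $\limsup|e_j|\le\rho_j^\infty$. Put $D_i=\limsup|(B(q-\bar q))_i|$. The filter in (26) gives $\limsup|x_{{\rm a},i}-\bar q_{{\rm pr},i}|\le D_i$. From (27) and the monotonicity of $\psi_i$,

$$N_{{\rm sh},i}\limsup|\psi_i(V_i)|\le\limsup|\zeta_i|\le\rho_{{\rm pr},i}^\infty+2D_i.$$

It follows that

$$\limsup|q_{{\rm pr},i}-\bar q_{{\rm pr},i}|\le2\rho_{{\rm pr},i}^\infty+3D_i.$$

Induction on $i$ and (25) give the estimate in (ii).

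If $\rho^\infty=0$, then $e$ decays exponentially. Suppose that $(B(q-\bar q))_i$ does too. Then so do $x_{{\rm a},i}-\bar q_{{\rm pr},i}$ and $\zeta_i$. By (25) and (27), almost everywhere,

$$\tfrac d{dt}|V_i-V_i^\star|\le-\frac{4N_{{\rm sh},i}}{(V_i^{\max})^2}|V_i-V_i^\star|+|\zeta_i|.$$

Hence $V_i-V_i^\star$ decays exponentially. Since $\psi_i$ is Lipschitz on compact subintervals, so does $q_{{\rm pr},i}-\bar q_{{\rm pr},i}$. Induction proves exponential convergence and also shows that $\dot r\to0$.

Claim (iv) now follows from Proposition 3(c). ∎

**Remark 2.** The theorem does not assert that $v$ converges. The motion inside the pipes may remain turbulent while the pump flows and volumes converge. The accuracy in (ii) is independent of the viscosity and of the pipe geometry. Inequality (20) says that, in the norm defined by $G$, the long-run mean-square pump pressure does not exceed that of the friction along the same trajectory.

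**Remark 3.** The bounds on energy and pressure are not rules for sizing pumps. The cutoff in Lemma 2 reaches scales that are exponentially small in $R/\nu_-$, so these bounds grow very quickly with the Reynolds number. Also, when $\rho^\infty=0$ the gains $N_j/\rho_j$ grow without bound, so positive tolerances are the appropriate choice with imperfect sensors. Bounded additive errors in the pump pressures are already covered by $b$.

## V. Conclusions

We have shown that decentralized flow and volume regulation does not require a friction law. With ideal pumps and stratified tanks, it can be achieved globally for the three-dimensional Navier–Stokes equations in any smooth closed network satisfying Assumption 1. Two properties of the lumped model survive in a sufficient form. Shifted passivity holds up to a constant and, for constant viscosity, the flows obey an exact inertance equation with square-integrable friction.

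Pump saturation, pump dynamics, elastic walls and mixing in the tanks are outside the present model. We also leave open whether the pressure bounds can be made polynomial in the Reynolds number, and whether the uniform bound (19) extends to variable viscosity.
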